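# The Price of Anarchy of Worst-Case Regret in Polynomial Routing Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonatomic routing games in which agents know edge loads only up to a factor $r$ and minimize worst-case regret. Meir and Parkes introduced this model, found that moderate uncertainty improves the worst-case efficiency of Pigou instances, and asked for a bound on other networks. We determine the exact price of anarchy over all multicommodity networks, for every common uncertainty level $r$ and polynomial costs of any degree with nonnegative coefficients. It is strictly increasing in $r$. For affine costs we also find the exact value when every agent faces a series-parallel network. It follows that, among acyclic two-terminal networks, a small amount of uncertainty guarantees an affine price of anarchy below $4/3$ precisely on the series-parallel ones.

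## 1 Introduction

Congestion games are the standard model of selfish traffic, and their inefficiency is well understood when agents know the loads exactly. With affine costs, an equilibrium costs at most $4/3$ times the optimum. For polynomial costs of any degree, the worst case already occurs on two parallel links [Roughgarden and Tardos 2002; Roughgarden 2003].

A driver reading a traffic report knows much less. Meir and Parkes [2015] proposed a model without probabilities, in which an agent who sees load $x$ on an edge considers every load in $[x/r,rx]$ possible. She then minimizes either her *worst-case cost* (WCC) or her *worst-case regret* (WCR).

Their main conclusion was that some uncertainty is good for society. In affine games, WCC agents with $r=2$ reach the optimum on every network. WCR agents with $r=2+\sqrt3$ reach it in every *Pigou instance*, which consists of one constant link and one linear link. The agreement between the two rules suggested that the benefit comes from caution as such.

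The two rules are not equally well understood. WCC agents play a routing game with modified edge costs, and later work analyzed that game in detail. The regret of a path is not a sum of edge costs, and depends on how the path overlaps every alternative. Meir and Parkes left the efficiency of WCR equilibria beyond Pigou instances as an open question.

**Our contribution.** We answer this question exactly for polynomial costs of degree at most $d$ with nonnegative coefficients and a common uncertainty level (Theorem 3). The worst-case price of anarchy over multicommodity networks increases strictly with $r$, so the benefit seen in Pigou instances is reversed.

The gap between the two rules can be exponential. For costs $at^d+b$ and $r^d=d+1$, WCC agents are always optimal, while WCR agents can lose a factor greater than $2^d$ (Corollary 11).

We then identify the role of topology. For affine games in which each agent's network is series-parallel, we again obtain the exact bound (Theorem 9). It is below $4/3$ for $1<r<\sqrt2$. On every acyclic two-terminal network that is not series-parallel, the worst case exceeds $4/3$ for all $r>1$ (Corollary 10). Table 1 compares the affine bounds.

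| Behavior and networks | $r=1$ | $r=1.2$ | $r=2$ | $r=4$ | $r\to\infty$ |
|---|---|---|---|---|---|
| WCC, all networks (known) | 1.333 | 1.190 | 1 | 1.333 | $\sim r/4$ |
| WCR, Pigou instances (known) | 1.333 | 1.319 | 1.164 | 1.003 | $\sim r/8$ |
| WCR, series-parallel (Theorem 9) | 1.333 | 1.319 | 1.472 | 1.723 | $\sim r/4$ |
| WCR, all networks (Theorem 3) | 1.333 | 1.588 | 2.560 | 3.556 | $\sim r/2$ |

**Table 1.** Worst-case price of anarchy with affine costs. The known values are from Meir and Parkes [2015; 2018].

Finally, we allow agents to have different uncertainty levels. For costs $at^d+b$ with a common exponent, the bound for the most uncertain type still holds on every network, up to a factor $9/8$ (Theorem 7).

The upper bounds rest on an inequality between a regret-minimizing path and any alternative (Lemma 2). The longer calculations are in the appendix.

## 2 Preliminaries

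**Nonatomic routing games.** A game $\mathcal G$ has a finite directed graph with edge set $E$, a cost function $c_e$ on each edge, and finitely many agent types. Type $i$ has a mass $n_i>0$, a source and a target. Its action set $\mathcal A_i$ consists of all simple paths from its source to its target. The game is *symmetric* if all types share one source and one target.

**Game states.** A state $\mathbf s$ puts mass $s_{P,i}\ge0$ on each $P\in\mathcal A_i$, with $\sum_P s_{P,i}=n_i$. The load $x_e$ is the total mass using $e$. The social cost is $SC(\mathbf s)=\sum_e x_ec_e(x_e)$. We write $\mathbf s^*$ for an optimal state, $x_e^*$ for its loads, and $OPT$ for its cost, which we assume is positive.

**Polynomial routing games.** A game has *degree $d$* if each $c_e$ is a polynomial of degree at most $d$ with nonnegative coefficients. Games of degree 1 are *affine*. A *shifted monomial game* of degree $d$ has $c_e(t)=a_et^d+b_e$ with $a_e,b_e\ge0$.

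**Network topology.** A two-terminal network is *series-parallel* if it can be built from single edges by series and parallel composition. A game is series-parallel if, for each type, the edges on its paths form such a network between its source and target.

The *Braess network* has source 1, target 4, and edges
$$e=(1,2),\quad g=(2,3),\quad f=(3,4),\quad h=(2,4),\quad k=(1,3).$$
Its paths are the zigzag $\{e,g,f\}$ and the side paths $\{e,h\}$ and $\{k,f\}$.

## 3 Introducing regret

Fix a state and an agent with uncertainty level $r\ge1$. She allows the load of each edge to vary independently in $[x_e/r,rx_e]$. The cost of $e$ therefore ranges between
$$\ell_e=c_e(x_e/r)\qquad\text{and}\qquad u_e=c_e(rx_e).$$
Let $\delta_e=u_e-\ell_e$ and $\operatorname{mid}_e=(\ell_e+u_e)/2$. We extend these quantities additively to sets of edges.

### 3.1 Behavior and equilibria

**Worst-case regret.** The most by which path $P$ can cost more than path $Z$ is
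$$\operatorname{reg}(P,Z)=u(P\setminus Z)-\ell(Z\setminus P)=u(P)-\ell(Z)-\delta(P\cap Z). \tag{1}$$
A WCR agent of type $i$ minimizes $\operatorname{WCR}(P)=\max_{Z\in\mathcal A_i}\operatorname{reg}(P,Z)$. A WCC agent minimizes $u(P)$.

**Equilibrium.** A state is a *WCR equilibrium* if each type uses only paths of minimum WCR. Such a state always exists [Schmeidler 1973; Meir and Parkes 2015]. The price of anarchy $\text{R-PoA}(\mathcal G,r)$ is the largest value of $SC(\mathbf s)/OPT$ over WCR equilibria. We write $\mathbf r$ in place of $r$ when each type has its own level $r_i$.

A small example shows that regret can draw agents toward congestion.

**Proposition 1.** *Let $r>1$ and $b>1/r$. Route a unit mass through the Braess network, with $c_e(t)=c_f(t)=t$, $c_g=0$ and $c_h=c_k=b$. In the unique WCR equilibrium, all agents take the zigzag. Hence the price of anarchy is at least $2/(\frac12+b)$, which tends to $4r/(r+2)$ as $b\downarrow1/r$.*

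*Proof.* Consider an equilibrium. By symmetry assume $x_e\ge x_f$, so $x_e>0$. The zigzag has WCR $\max\{0,rx_e-b\}$. The regret of $\{e,h\}$ against $\{k,f\}$ is $rx_e-x_f/r$, which is strictly larger. So $\{e,h\}$ is unused, which gives $x_f=1$ and then $x_e=1$. This state costs 2, whereas an even split between the side paths costs $\frac12+b$. ∎

The zigzag is attractive because it shares an uncertain edge with each rival. A delay on a shared edge causes no regret against that rival.

### 3.2 What regret minimizers can choose

The next lemma limits what an agent will pay for such protection. It holds for any finite family of edge sets. Part (a) reflects the known fact that a regret-minimizing path is shortest in some scenario [Karaşan et al. 2001]. Part (b) is our main tool.

**Lemma 2.** *Let $K\ge1$, suppose $0\le\ell_e\le u_e\le K\ell_e$ for all $e$, and put $p=2K/(K+1)$. If $P$ minimizes WCR, then every available path $Q$ satisfies*

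*(a) $\ell(P)\le u(Q)$;*

*(b) $\ell(P)+u(P)\le u(Q)+p\operatorname{mid}(Q)$.*

*Proof.* Let $\sigma=\min_Z[\ell(Z)+\delta(P\cap Z)]$, so that $\operatorname{WCR}(P)=u(P)-\sigma$ by (1). Let $W$ maximize $\operatorname{reg}(Q,\cdot)$. Since $\operatorname{WCR}(P)\le\operatorname{WCR}(Q)$,
$$u(P)-\sigma\le u(Q)-\ell(W)-\delta(Q\cap W). \tag{2}$$
We have $\delta(Q\cap W)\ge\delta(P\cap W)-\delta(P\setminus Q)$ and $\ell(W)+\delta(P\cap W)\ge\sigma$. So (2) gives $u(P)-\delta(P\setminus Q)\le u(Q)$, that is,
$$\ell(P)+\delta(P\cap Q)\le u(Q).$$
This proves (a). Adding $\ell(Q)$ to both sides and using the definition of $\sigma$ gives
$$\ell(P)+\sigma\le u(Q)+\ell(Q). \tag{3}$$

Inequality (3) holds for every available path, so it holds for $W$. Thus $\ell(P)+\sigma\le(K+1)\ell(W)$. Substituting this into (2),
$$\ell(P)+u(P)\le u(Q)+\big(\ell(P)+\sigma\big)-\ell(W)\le u(Q)+\tfrac{K}{K+1}\big(\ell(P)+\sigma\big).$$
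Applying (3) once more proves (b). ∎

## 4 Routing games with WCR players

For a degree $d$ and an uncertainty level $r$, put
$$R=r^d,\qquad m=\frac{R+1/R}{2},\qquad p=\frac Rm=\frac{2R^2}{R^2+1},\qquad \gamma=\frac{1+p}{2}.$$
Then $1\le\gamma\le p\le R$ and $p<2$. In a game of degree $d$, Lemma 2 applies with $K=R^2$ and this value of $p$.

### 4.1 Equilibrium quality for polynomial games

**Homogeneous uncertainty.** We first give all types the same level $r$.

**Theorem 3.** *For every integer $d\ge1$ and every $r\ge1$, the supremum of $\text{R-PoA}(\mathcal G,r)$ over games of degree $d$ is*
$$
q_d(r)=\begin{cases}
\dfrac{\gamma}{m-\frac{d}{d+1}R\left(\frac{R}{\gamma(d+1)}\right)^{1/d}} & \text{if } Rp^d\le\gamma(d+1) \quad\text{(case I)},\\[3ex]
p^{d+1} & \text{if } Rp^d>\gamma(d+1)\text{ and } m<d+1 \quad\text{(case II)},\\[1ex]
\dfrac{d^d\,R^{d+1}}{(d+1)^{d+1}(m-1)^d} & \text{if } m\ge d+1 \quad\text{(case III)}.
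\end{cases}
$$
*This function is strictly increasing in $r$. The supremum is approached by shifted monomial games on acyclic multicommodity networks in which each type has at most three paths.*

The cases are disjoint, since $m\ge d+1$ implies $Rp^d\ge mp>\gamma(d+1)$. For affine games the formula reads
$$
q_1(r)=\begin{cases}
\dfrac{r(3r^2+1)^2}{(r^2+1)^2(1+3r^2-r^3)} & 1\le r\le r_0,\\[2ex]
\dfrac{4r^4}{(r^2+1)^2} & r_0\le r\le2+\sqrt3,\\[2ex]
\dfrac{r^3}{2(r-1)^2} & r\ge2+\sqrt3,
\end{cases}
$$
where $r_0\approx1.678$ solves $2r^3=3r^2+1$. For quartic costs, the bound rises from about $2.15$ at $r=1$ to $4.78$ at $r=1.1$ and $11.25$ at $r=1.2$.

The proof uses three lemmas, proved in Appendix I. For $y\in[\frac12,1]$ define
$$B=\max\{0,Ry-m\},\qquad B'=\frac{\max\{0,m-Ry\}}{\gamma},\qquad \Psi(y)=\frac{1+B}{y^{d+1}+B'}. \tag{4}$$
In the worst-case games, a planner multiplies the load on almost all main edges by $y$. The quantities $B$ and $B'$ are the constant costs paid before and after this change.

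**Lemma 4.** *Let $q=q_d(r)$ be given by the formula above. There are $\lambda\ge1$ and $y^*\in[\frac12,1]$, with $y^*>\frac12$ when $r>1$, such that*

*(a) $1-\lambda m+\lambda Ry\le qy^{d+1}$ for all $y\ge0$, with equality at $y^*$;*

*(b) $\lambda\gamma\le q$;*

*(c) $q=\Psi(y^*)=\max_{y\in[1/2,1]}\Psi(y)$;*

*(d) $\lambda m\le q$.*

The same multiplier $\lambda$ works for all lower degrees.

**Lemma 5.** *Let $r>1$, $m_j=(r^j+r^{-j})/2$ and $\eta_j=(r^j+pm_j)/2$. For $j=0,\dots,d$ and all $y\ge0$,*
$$1-\lambda m_j+\lambda\eta_jy\le qy^{j+1}.$$

For the lower bound, we overlap many Braess networks in a grid.

**Lemma 6.** *Let $r>1$, $y\in(\frac12,1]$ and $\epsilon>0$. There is a shifted monomial game of degree $d$ on an acyclic network, with at most three paths per type, whose price of anarchy is at least $\Psi(y)-\epsilon$.*

*Proof of Theorem 3.* For $r=1$ the formula is the classical bound, attained on two links [Roughgarden 2003]. Let $r>1$ and let $\mathbf s$ be an equilibrium. Multiply Lemma 2(b) by $s_{P,i}s^*_{Q,i}/(2n_i)$ and sum over $i$, $P$ and $Q$:
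$$\sum_e x_e\operatorname{mid}_e\le\sum_e x_e^*\,\frac{u_e+p\operatorname{mid}_e}{2}.$$
Writing $c_e(t)=\sum_ja_{ej}t^j$, this says that $\sum_{e,j}a_{ej}x_e^j(\eta_jx_e^*-m_jx_e)\ge0$. Therefore
$$SC(\mathbf s)\le\sum_{e,j}a_{ej}\Big[(1-\lambda m_j)x_e^{j+1}+\lambda\eta_jx_e^jx_e^*\Big]\le q\sum_{e,j}a_{ej}(x_e^*)^{j+1}=q\cdot OPT.$$
For $x_e>0$, the second inequality is Lemma 5 with $y=x_e^*/x_e$. For $x_e=0$, only the term $j=0$ survives on its left side, and Lemma 4(b) applies.

The matching lower bound is Lemma 6 with $y=y^*$.

Finally, fix $y\ge\frac12$. Both $Ry-m=R(y-\frac12)-\frac1{2R}$ and $\gamma$ increase strictly with $r$, and hence so does $\Psi(y)$. By Lemma 4(c), so does $q_d(r)$. ∎

**Symmetric games.** For affine costs and large $r$, one source and one target are nearly enough. Take two disjoint routes, each with three consecutive edges of costs $t$, $0$ and $t$. Join the head of the first edge of each route to the tail of the last edge of the other, at constant cost $\Delta=r-1/r$.

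Put unit mass on each of the two crossing paths. A crossing path has regret $2\Delta$ against every other path, and the straight routes have regret $2\Delta$ against each other. So this state is an equilibrium. It costs $4+2\Delta$, while using the straight routes costs 4. The ratio is $1+\Delta/2=q_1(r)-O(1/r)$.

**Diverse population.** In a shifted monomial game, write
$$A=\sum_e a_ex_e^{d+1},\quad A^*=\sum_e a_ex_e^dx_e^*,\quad Y=\sum_e a_e(x_e^*)^{d+1},\quad F=\sum_e b_ex_e,\quad F^*=\sum_e b_ex_e^*.$$
Thus $SC(\mathbf s)=A+F$ and $OPT=Y+F^*$.

**Theorem 7.** *Let $\mathcal G$ be a shifted monomial game of degree $d$ on any network. Let $\mathbf r$ be any vector of uncertainty levels, and let $r=\max_ir_i$. Then $\text{R-PoA}(\mathcal G,\mathbf r)\le\frac98\,q_d(r)$.*

*Proof.* In this proof, a subscript $i$ marks the parameters computed from $r_i$, and the part of $A,A^*,F,F^*$ contributed by the flow of type $i$. Summing Lemma 2(b) within type $i$ and dividing by $2m_i$ gives
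$$A_i+F_i/m_i\le p_iA_i^*+(\gamma_i/m_i)F_i^*.$$
We have $m_i\le m$ and $p_i\le p$. With $\xi=p_i-1\in[0,1)$,
$$\gamma_i/m_i=(1+\xi/2)\sqrt{1-\xi^2}\le1+\xi/2-\xi^2/2\le9/8.$$
Sum over types, multiply by $\lambda m$, and use $\lambda\ge1$ and Lemma 4(d):
$$\lambda mA+F\le\lambda RA^*+\tfrac98qF^*.$$
Lemma 4(a) gives $(1-\lambda m)A+\lambda RA^*\le qY$. Adding the two inequalities yields $A+F\le qY+\frac98qF^*$. ∎

## 5 Series-parallel networks

We return to a common level $r$. Lemma 2(b) is the sum of $\ell(P)\le u(Q)$ and $u(P)\le p\operatorname{mid}(Q)$. The second inequality can fail in the Braess network, but it holds in every series-parallel network.

**Lemma 8.** *Under the assumptions of Lemma 2, suppose the available paths are those of a series-parallel network. Then $u(P)\le p\operatorname{mid}(Q)$ for every $Q$.*

*Proof.* For a network $H$, let $L_H=\min_Z\ell(Z)$, and let $\operatorname{WCR}_H$ be worst-case regret within $H$. Call a path *undominated* if no path has both strictly smaller $u$ and strictly smaller $\operatorname{WCR}_H$. A regret minimizer is undominated. We show by induction that every undominated $P$ satisfies
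$$u(P)\le KL_H\qquad\text{and}\qquad(1+1/K)\,u(P)\le u(Q)+\ell(Q)\ \text{ for all }Q. \tag{5}$$
The second inequality is the claim. Both hold for a single edge.

In a series composition, $u$, $\ell$, $L$ and WCR add over the two parts. Each part of an undominated path is therefore undominated, and (5) follows by addition.

Let $H$ be the parallel composition of $H_1$ and $H_2$, with $P$ in $H_1$. Every path $P'$ of $H_1$ has
$$\operatorname{WCR}_H(P')=\max\{\operatorname{WCR}_{H_1}(P'),\ u(P')-L_{H_2}\}.$$
Hence $P$ is undominated in $H_1$, and (5) holds within $H_1$.

For $Q$ in $H_2$, either $u(P)\le u(Q)$ or
$$u(P)-\ell(Q)\le\operatorname{WCR}_H(P)\le\operatorname{WCR}_H(Q)\le u(Q)-L_H.$$
In both cases,
$$u(P)+L_H\le u(Q)+\ell(Q). \tag{6}$$
If $L_H=L_{H_1}$, we already have $u(P)\le KL_H$. Otherwise, apply (6) to a path $Q$ of $H_2$ with $\ell(Q)=L_H$ to get $u(P)\le u(Q)\le KL_H$. Substituting $L_H\ge u(P)/K$ into (6) completes the induction. ∎

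**Equilibrium quality for affine games.** Here $m=(r+1/r)/2$.

**Theorem 9.** *The supremum of $\text{R-PoA}(\mathcal G,r)$ over affine series-parallel games, with any number of source–target pairs, is*
$$
q^{SP}(r)=\begin{cases}
\dfrac{4}{m(4-m)} & 1\le r\le4-\sqrt7,\\[2ex]
\dfrac{r+1+\sqrt{(r+1)^2+r^3+r}}{4m} & 4-\sqrt7\le r\le4+\sqrt7,\\[2ex]
\dfrac{r^2}{4(r-1)} & r\ge4+\sqrt7.
\end{cases}
$$
*In the first and third ranges it is attained by symmetric games on parallel links. Moreover, $q^{SP}(r)<4/3$ for $1<r<\sqrt2$.*

The proof is in Appendix II. The first expression is the Pigou value of Meir and Parkes [2015], and the third is the WCC value.

**Corollary 10.** *Let $G$ be an acyclic two-terminal network in which every edge lies on a source–target path. Let $q_G(r)$ be the supremum of $\text{R-PoA}(\mathcal G,r)$ over symmetric affine games between the terminals of $G$.*

1. *If $G$ is series-parallel, then $q_G(r)<4/3$ for all $1<r<\sqrt2$.*
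2. *Otherwise, $q_G(r)\ge4r/(r+2)>4/3$ for all $r>1$.*

*Proof.* Part 1 follows from Theorem 9.

For part 2, an acyclic two-terminal network that is not series-parallel contains a subdivision of the Braess network [Duffin 1965; Valdes et al. 1982]. By acyclicity, we can join it to the terminals of $G$ by paths that meet it only at its own terminals.

Place each cost of Proposition 1 on one edge of the corresponding subdivided link, with $1/r<b\le1$. Give the remaining edges of this subnetwork cost 0, and all other edges of $G$ cost $3r$.

Suppose all agents take the zigzag $P$. Any path $W$ containing an edge of cost $3r$ has $\operatorname{reg}(P,W)<0$ and $\operatorname{reg}(W,P)\ge r$. So $\operatorname{WCR}(P)=r-b$ is still minimal. Now let $b\downarrow1/r$. ∎

**Higher degrees.** At the uncertainty level that is ideal for WCC agents, the effect of topology is exponential in the degree.

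**Corollary 11.** *Consider shifted monomial games of degree $d$, with $r^d=d+1$. Every WCC equilibrium is optimal. For WCR agents, the price of anarchy is below 2 in series-parallel games, while its supremum over all networks is*
$$\left(\frac{2}{1+(d+1)^{-2}}\right)^{d+1}>2^d.$$

*Proof.* WCC agents perceive the marginal social cost $(d+1)a_et^d+b_e$, so their equilibria minimize the convex function $SC$.

In a series-parallel game, summing Lemma 8 gives $(d+1)A+F\le(d+1)A^*+pF^*$. The AM–GM inequality gives $(d+1)A^*\le dA+Y$. Hence $A+F\le Y+pF^*<2\,OPT$.

For general networks, $m<R=d+1$ and $p^d>\gamma$, so case II of Theorem 3 applies. Its value exceeds $2^d$ because $(1+(d+1)^{-2})^{d+1}\le\exp(1/2)<2$. ∎

## 6 Discussion

**Related work.** The model, the Pigou analysis and the question answered here are due to Meir and Parkes [2015]. Their later paper [2018] and Sekar et al. [2017] bound the inefficiency caused by pessimistic edge costs. Those bounds require perceived costs that add over edges.

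After Lemma 2, our upper bound follows the usual edge-by-edge smoothness argument [Correa et al. 2008; Bonifaci et al. 2011; Meir and Parkes 2018]. Scaling costs and masses geometrically, as in Lemma 6, is also a familiar device [Bhawalkar et al. 2014].

By Lemma 2(a), a WCR equilibrium is an $R^2$-approximate equilibrium of the underlying game. The bounds of Christodoulou et al. [2011] for approximate equilibria then give order $r^4$ for affine costs, whereas the true value is asymptotic to $r/2$. Cheng and Jiang [2026] compare approximate and exact equilibria, and separate series-parallel from general networks in that setting. Series-parallel networks also mark the boundary for Braess's paradox [Milchtaich 2006] and for the benefit of diverse preferences [Cole et al. 2018]. The embedding step in Corollary 10 follows that line of work.

The regret criterion goes back to Savage [1951], and Hyafil and Boutilier [2004] used it to define equilibria. Piliouras et al. [2013] study it, among other attitudes to risk, in atomic congestion games with an uncertain order of arrival. It differs from no-regret learning, which approaches the ordinary equilibrium in nonatomic routing [Blum et al. 2010].

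**Regret with interval costs.** Formula (1) is standard in robust optimization; see Gilbert and Spanjaard [2017]. Kasperski and Zieliński [2006] show that minimizing midpoint cost approximates minimum regret within a factor 2. Lemma 2 goes in the other direction, bounding the midpoint cost of a regret minimizer.

Our constructions exploit the known sensitivity of regret to options that are never chosen [Chernoff 1954; Anderson and Zachary 2022].

### 6.1 Conclusions

Whether strict uncertainty benefits society depends on both the decision rule and the network. A WCC agent avoids uncertain edges, and this can act like a congestion toll. A WCR agent also values sharing uncertain edges with her alternatives, which can reward a route that passes through several bottlenecks.

Our exact lower bounds generally use several source–target pairs. The exact value for symmetric games remains open, as does the value for diverse populations with polynomials of mixed degrees.

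## Appendix I: Proofs for general networks

### Proof of Lemma 4

Choose $y^*$ and $\lambda$ as follows. The last column rewrites the formula for $q$.

| Case | $y^*$ | $\lambda$ | $q$ |
|---|---|---|---|
| I | $\big(R/(\gamma(d+1))\big)^{1/d}$ | $q/\gamma$ | $\gamma/\big(\gamma (y^*)^{d+1}+m-Ry^*\big)$ |
| II | $1/p$ | $(d+1)/m$ | $(y^*)^{-(d+1)}$ |
| III | $(d+1)(m-1)/(dR)$ | $1$ | $R/\big((d+1)(y^*)^d\big)$ |

*Range of $y^*$.* In case I, the case condition gives $y^*\le1/p\le1$. Since $R\ge\gamma$, we also have $y^*\ge(d+1)^{-1/d}\ge\frac12$, and the first inequality is strict if $r>1$. In case II, $y^*=1/p\in(\frac12,1]$. In case III, $m\ge d+1$ gives $y^*\ge m/R=1/p$, and $y^*\le2(m-1)/R=(1-1/R)^2\le1$.

*Part (a).* In each case, substitution gives
$$\lambda R=q(d+1)(y^*)^d\qquad\text{and}\qquad1-\lambda m+\lambda Ry^*=q(y^*)^{d+1}. \tag{7}$$
So the left side of (a) is the tangent at $y^*$ to the convex function $qy^{d+1}$.

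*Part (b), and $\lambda\ge1$.* In case I, $\lambda\gamma=q$. Also, $y^*$ minimizes $\gamma y^{d+1}+m-Ry$, and the minimum is $1/\lambda$. Evaluating at $y=1/p$ gives $1/\lambda\le\gamma/p^{d+1}\le1$.

In case II, $\lambda\ge1$ and $\lambda\gamma\le q$ follow from the two case conditions, since $Rp^d=mp^{d+1}$.

In case III, part (a) at $y=1/p$ gives $q\ge p^{d+1}\ge\gamma$.

*Part (c).* Comparing $y^*$ with $1/p=m/R$ and using (7) gives $\Psi(y^*)=q$ in each case. For any $y$ we have $B=Ry-m+\gamma B'$. Hence
$$1+B\le1+\lambda B=1-\lambda m+\lambda Ry+\lambda\gamma B'\le q(y^{d+1}+B').$$

*Part (d).* In case III, $q\ge\Psi(1)=1+R-m\ge m$. In cases I and II,
$$\frac{q}{\lambda m}=\max\left\{\frac\gamma m,\ \frac{p^{d+1}}{d+1}\right\}.$$
The inequality $\gamma\ge m$ is equivalent to $(R-1)(R^3-2R^2-1)\le0$, which holds for $1\le R\le2$. For $R\ge2$ we have $p\ge\frac85$, and $(\frac85)^{d+1}\ge d+1$. ∎

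### Proof of Lemma 5

For $j=0$ the claim follows from $\lambda\ge1$ and $\lambda\gamma\le q$. We now treat $j$ as a real variable. Put
$$\mu=q/\lambda,\qquad\tau=j\ln r,\qquad\eta(\tau)=\tfrac12\big(\exp\tau+p\cosh\tau\big),$$
and for $j\in[1,d]$ define
$$\Phi(j)=\min_{y\ge0}\big[\cosh\tau-\eta(\tau)y+\mu y^{j+1}\big].$$
By Lemma 4(a), $\Phi(d)=1/\lambda\le1$. We must show that $\Phi(j)\ge\Phi(d)$.

*Step 1: the minimizer is at most 1.* The minimizer is $y=\big(\eta(\tau)/(\mu(j+1))\big)^{1/j}$, which is smooth in $j$. The function $\eta(j\ln r)-\mu(j+1)$ is convex in $j$. It is nonpositive at $j=0$ because $\gamma\le\mu$, and at $j=d$ by (7) and $y^*\le1$. Hence $y\le1$.

At the minimizer we also have
$$j\mu y^{j+1}=\tfrac{j}{j+1}\,\eta y=\cosh\tau-\Phi(j). \tag{8}$$

*Step 2: if $\Phi(j)\le1$, then $\Phi'(j)\le0$.* Let $C=\cosh\tau-1>0$ and $v=\eta y/C$. By (8), $j\mu y^{j+1}\ge C$ and $v\ge1$. Differentiating at the minimizer and using $\ln y\le0$,
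$$j\Phi'(j)=\tau(\sinh\tau-\eta'y)+j\mu y^{j+1}\ln y\le\tau(\sinh\tau-\eta'y)+C\ln y.$$

Let $z=\exp(-\tau)$. Since $p=1+\tanh(\ln R)\ge1+\tanh\tau$, we have $\eta\ge1/z$. Also $\eta-\eta'=pz/2\le z$ and $C=(1-z)^2/(2z)$. Consequently
$$\eta'/\eta\ge1-z^2\qquad\text{and}\qquad C/\eta\le(1-z)^2/2.$$
Set
$$w=\frac{\tau\sinh\tau}{C}=\tau\coth\frac\tau2=\tau\,\frac{1+z}{1-z},\qquad\theta=\tau(1-z^2)=w(1-z)^2.$$
Substituting $y=Cv/\eta$ gives
$$\frac{j\Phi'(j)}{C}\le J:=w-\theta v+\ln v+\ln\frac{(1-z)^2}{2}.$$

Suppose first that $\tau\le\sqrt3$. Since $\ln v-\theta v\le-1-\ln\theta$, we get $J\le w-1-\ln(2w)$. The bounds $1\le x\coth x\le1+x^2/3$ give $2\le w\le\frac52$. On this range $w-1-\ln(2w)$ is increasing, so $J\le\frac32-\ln5<0$.

Suppose instead that $\tau\ge\sqrt3$. Then $z<\frac15$ and $\theta>1$, so $\ln v-\theta v\le-\theta$ for $v\ge1$. Using $\ln(1-z)\le-z$,
$$J\le w-\theta-2z-\ln2=\frac{2\big((\tau-1)z+z^2\big)}{1-z}+\tau z^2-\ln2.$$
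For every $\tau$ we have $(\tau-1)z\le\exp(-2)<0.136$ and $\tau z^2\le\frac12\exp(-1)<0.19$. Thus $J<0.44+0.19-\ln2<0$.

*Step 3: conclusion.* Suppose $\Phi(j_0)<\Phi(d)$ for some $j_0\in[1,d)$. Let $j_1$ be the first point after $j_0$ at which $\Phi$ equals $\Phi(d)$. Then $\Phi\le1$ on $[j_0,j_1]$, so $\Phi$ is nonincreasing there by Step 2. This contradicts $\Phi(j_0)<\Phi(j_1)$. ∎

### Proof of Lemma 6

Take $B$ and $B'$ from (4), and put
$$S=\frac12-\frac{B'}{4m},\qquad D=\frac{S/R+B}{R},\qquad\Delta=R-\frac1R,\qquad K=R^2.$$
Since $0\le B'\le m$, we have $\frac14\le S\le\frac12<y$.

*Step 1: one agent's choice.* Give the Braess network the following intervals.

| Edge | $\ell$ | $u$ |
|---|---|---|
| $e$ | $S/R$ | $SR$ |
| $f$ | $(1-S)/R$ | $(1-S)R$ |
| $g$ | $B$ | $B$ |
| $h$ | $(y-S)/R+B'$ | $(y-S)R+B'$ |
| $k$ | $D/R$ | $DR$ |

We claim that
$$u_k=\ell_e+B,\qquad u_h=\ell_f+B,\qquad u_f-\ell_h=u_e-\ell_k. \tag{9}$$
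The first identity is the definition of $D$. For the second, use $Ry-B=m-\gamma B'$, $m-1/R=\Delta/2$ and $\gamma-1=\Delta/(4m)$:
$$u_h-\ell_f-B=Ry-B+B'-\frac1R-\Delta S=\Delta\Big(\frac12-\frac{B'}{4m}-S\Big)=0.$$
The first two identities give $\ell_k=(\ell_e+B)/K$ and $\ell_h=(\ell_f+B)/K+(1-1/K)B'$. Therefore
$$(u_f-u_e)-(\ell_h-\ell_k)=(1-2S)R(1-K^{-2})-(1-K^{-1})B'=0,$$
because $R(1+1/K)=2m$ and $1-2S=B'/(2m)$. This proves (9).

Let $P=\{e,g,f\}$, $Q=\{e,h\}$ and $Z=\{k,f\}$. By (9), the four regrets
$$\operatorname{reg}(P,Q)=u_f+B-\ell_h,\qquad\operatorname{reg}(P,Z)=u_e+B-\ell_k,$$
$$\operatorname{reg}(Q,Z)=u_e+u_h-\ell_k-\ell_f,\qquad\operatorname{reg}(Z,Q)=u_k+u_f-\ell_e-\ell_h$$
are equal. Their common value is nonnegative, since $\ell_k\le u_k\le u_e+B$. It therefore equals $\operatorname{WCR}(P)$, and it is a lower bound on $\operatorname{WCR}(Q)$ and $\operatorname{WCR}(Z)$. So $P$ minimizes WCR.

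*Step 2: the network.* Fix an integer $N\ge2$, and let
$$\alpha=\frac{S}{1-S},\qquad\beta=\frac{y-S}{1-S},\qquad w_{ij}=\alpha^i\beta^j,\qquad X_{ij}=\frac{1+\alpha}{w_{ij}}.$$
For $1\le i,j\le N+1$, create a *main edge* $E_{ij}$ with its own two endpoints and cost $(1-S)w_{ij}(t/X_{ij})^d$. We call $i$ its row. Since $(1-S)(1+\alpha)=1$, this edge contributes $(t/X_{ij})^{d+1}$ to the social cost at load $t$.

For $1\le i,j\le N$, create a type $(i,j)$ of mass $1/w_{ij}$, with a new source, a new target, and these new edges:

- a zero-cost edge from the source to the tail of $E_{i+1,j}$;
- an edge of constant cost $Bw_{ij}$ from the head of $E_{i+1,j}$ to the tail of $E_{ij}$;
- an edge of constant cost $B'w_{ij}$ from the head of $E_{i+1,j}$ to the tail of $E_{i,j+1}$;
- zero-cost edges from the heads of $E_{ij}$ and $E_{i,j+1}$ to the target;
- a *decoy edge* of cost $Dw_{ij}(Nw_{ij}t)^d$ from the source to a new node, followed by a zero-cost edge to the tail of $E_{ij}$.

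Every link between main edges lowers the row by one, so the network is acyclic. Type $(i,j)$ can enter only at $E_{i+1,j}$ or $E_{ij}$, and must leave from row $i$. It therefore has exactly three paths:

- $P$, through $E_{i+1,j}$ and $E_{ij}$;
- $Q$, through $E_{i+1,j}$ and $E_{i,j+1}$;
- $Z$, through its decoy and $E_{ij}$.

We also add *local types*, each traveling between the endpoints of one edge and having no other path. The decoy of type $(i,j)$ gets local mass $1/(Nw_{ij})$.

When all nonlocal types take $P$, edge $E_{ij}$ receives $1/w_{ij}$ from type $(i,j)$ and $\alpha/w_{ij}$ from type $(i-1,j)$. If either type does not exist, we supply its share by local mass on $E_{ij}$.

*Step 3: the equilibrium.* In this state, every main edge has load $X_{ij}$. Type $(i,j)$ sees the intervals of Step 1 multiplied by $w_{ij}$. Here $e=E_{i+1,j}$, $f=E_{ij}$, $k$ is the decoy, and $h$ consists of $E_{i,j+1}$ together with the constant edge leading to it.

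So the state is a WCR equilibrium. Its cost is at least $N^2(1+B)$.

*Step 4: a cheaper state.* Move every nonlocal type to $Q$. For $2\le i,j\le N$, edge $E_{ij}$ has no local traffic and is used by types $(i-1,j)$ and $(i,j-1)$. Its load is $(\alpha+\beta)/w_{ij}=yX_{ij}$.

Each of the other $4N$ main edges has load at most $2X_{ij}$, and each decoy contributes $D/N$ to the social cost. Hence
$$OPT\le N^2(y^{d+1}+B')+4N\cdot2^{d+1}+DN.$$
The resulting lower bound on the price of anarchy tends to $\Psi(y)$ as $N\to\infty$. ∎

## Appendix II: Series-parallel games

### Proof of Theorem 9

The case $r=1$ is classical. Let $r>1$ and $\Delta=r-1/r$.

*Upper bound.* Summing Lemma 8 and Lemma 2(a) over the agents gives
$$rA+F\le rA^*+pF^*, \tag{10}$$
$$A/r+F\le rA^*+F^*. \tag{11}$$
For $M>1$, completing the square on each edge gives $(1-M)A+TA^*\le\frac{T^2}{4(M-1)}Y$. To prove $SC(\mathbf s)\le\rho\cdot OPT$, it thus suffices to find $M>1$ and $T$ with
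$$MA+F\le TA^*+\rho F^*\qquad\text{and}\qquad\frac{T^2}{4(M-1)}\le\rho. \tag{12}$$
The inequality $mr\ge4(r-1)$ is equivalent to $r^2-8r+9\ge0$. It holds in the first and third ranges, and is reversed in the second.

In the first range, let $M=T=4/(4-m)$, which is at least $r$. Multiplying (10) by $M/r$ gives (12) with $\rho=M/m=M^2/(4(M-1))$.

In the third range, use (10) with $M=T=r$. Then (12) holds with $\rho=r^2/(4(r-1))$, since this is at least $r/m=p$.

In the second range, continuity gives an $M\in(1,r]$ with
$$\rho:=\frac{M+r}{2m}=\frac{r^2}{4(M-1)}.$$
Add $\theta$ times (10) to $1-\theta$ times (11), where $\theta=(M-1/r)/\Delta\in[0,1]$. Since $p-1=\Delta/(2m)$, this gives (12) with $T=r$. Eliminating $M$ yields
$$4\rho(2m\rho-r-1)=r^2, \tag{13}$$
whose positive root is the stated value.

*Comparison with $4/3$.* In the first range, $1<m<3$, so $m(4-m)>3$. In the second range, $\rho\le r/m=p$, and $p<4/3$ when $r<\sqrt2$.

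*Lower bound, first range.* Route unit mass over two parallel links of costs $t$ and $m$. If all agents take the first link, both links have WCR $\Delta/2$. This equilibrium costs 1. Putting mass $m/2\le1$ on the first link costs $m-m^2/4$.

*Lower bound, third range.* Let $y=2(r-1)/r\ge1$. Route mass $2y$ over three parallel links of costs $t$, $t$ and $r$. At loads $(1,1,2y-2)$, every link has WCR $\Delta$. Comparing with loads $(y,y,0)$ gives the ratio
$$\frac{1+r(y-1)}{y^2}=\frac{r^2}{4(r-1)}.$$

*Lower bound, second range.* Let $\rho$ be the positive root of (13), and let $y=r/(2\rho)$. Take two disjoint edges $E_1$ and $E_2$ of cost $t$, and the following types.

- Type 0 has mass $2y$ and its own source and target. Zero-cost links let it use either $E_1$ or $E_2$. It also has a direct edge of cost $r$.
- Type $i\in\{1,2\}$ has mass 1, starts at the tail of $E_i$, and has its own target. It has a direct edge of cost $2m$. From the head of $E_i$ it can finish on an edge of cost $r$, or on a decoy of cost $t/\epsilon$ followed by a zero-cost edge.
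- Each decoy carries a local type of mass $\epsilon$.

This game is series-parallel. Let type 0 take its direct edge, and let type $i$ take $E_i$ followed by the edge of cost $r$. Then $E_1$, $E_2$ and both decoys have the interval $[1/r,r]$.

All paths of type 0 have WCR $\Delta$. For type $i$, the chosen path has regret $\Delta$ against each alternative. The two alternatives have regrets $2r-2m=\Delta$ and $2m-2/r=\Delta$ against each other. So the state is an equilibrium, with cost $2(1+r+ry)+2\epsilon$.

Now send types 1 and 2 directly, and split type 0 evenly between $E_1$ and $E_2$. This costs $2(2m+y^2)+2\epsilon$. By (13), $1+r+ry=\rho(2m+y^2)$, so the ratio tends to $\rho$ as $\epsilon\to0$. ∎
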